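# Under Zero–One Loss, Every Primitive-Recursive Superpredictor Beats Its Benchmark on Some Sequence: A Sharp $r/(1+r)$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PR-superpredictor is a computable predictor with sublinear regret against each rational primitive-recursive (PR) forecaster on each binary sequence. Leshem showed that one suitably ordered superpredictor outperforms the entire PR class on a computable sequence. We determine how much of this advantage follows from superprediction itself, measuring performance by the limit superior of the average loss.

Under zero–one loss, for every PR-superpredictor and every $r\in[0,1/2]$, there is a sequence with PR benchmark $r$ on which the superpredictor has loss rate at most $r/(1+r)$. Conversely, we construct a PR-superpredictor that never does better than this. Its regret is $O(\sqrt n)$, with an additive constant depending on the sequence. Its loss rate is $1/2$ whenever the average losses of all PR forecasters converge to $1/2$, so Leshem's separation does not extend to all superpredictors.

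The law holds for every effectively enumerable class closed under finite-state control. For computable, continuous, convex losses that increase with the forecast error from $0$ to $M$, it reads $r/(1+r/M)$. In this setting, some predictor matches the benchmark exactly on all sequences if and only if $M=\infty$. In particular, finite-state compressibility is the exact rate of one computable sequential probability assignment, whereas finite-state predictability is not the exact error rate of any predictor.

**Index Terms.** Individual sequences, universal prediction, negative regret, primitive recursion, finite-state predictability, finite-state compressibility.

## I. Introduction

The basic theorems of individual-sequence prediction and coding are inequalities. Ziv and Lempel [1] gave a code whose rate never exceeds the finite-state compressibility. Feder, Merhav, and Gutman [2] gave a predictor whose error rate never exceeds the finite-state predictability. Leshem [3] enlarged the reference class to all rational primitive-recursive forecasters, and obtained a computable master with $O(\sqrt n)$ regret against each of them.

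For particular algorithms, such inequalities can be strict. Lathrop and Strauss [4] constructed a normal sequence that the Lempel–Ziv algorithm compresses, and Jordon and Moser [5] did so for PPM\*. The result closest to ours is [3, Thm. VII.5]. It gives a computable sequence on which the average loss of every PR forecaster tends to $1/2$, while that of a PR-superpredictor tends to $0$. As noted in [3, Rem. VII.6], the experts of that superpredictor are ordered to suit the sequence.

These examples leave open whether the advantage belongs to the algorithms or to universality itself. With finitely many experts, no advantage is forced: standard algorithms have regret that is sublinear from below as well as from above [6], [7]. We show that the finite-state and primitive-recursive classes behave differently, and we compute the forced advantage exactly.

Let $r$ be the infimum, over the reference class, of the limit superior of the average loss on a sequence. Let $s$ be the corresponding infimum of the limit inferior, and let $M$ be the largest one-round loss. The answer is

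$$
\Phi(s,r):=\max\left\{s,\ \frac{r}{1+r/M}\right\},
$$

where $r/\infty=0$. For the convex losses and effectively enumerable classes specified in Section II, we prove the following.

1. **The advantage is forced.** If $M<\infty$, every superpredictor has upper loss rate at most $\Phi(s,r)$ on some sequence with any prescribed feasible benchmarks $(s,r)$. When $r$ is below the loss of the constant forecast $1/2$, the same holds within any positive tolerance for every predictor that merely never exceeds the upper benchmark (Theorem III.1).

2. **No larger advantage is forced.** One computable superpredictor has upper loss rate at least $\Phi(s,r)$ on every sequence (Theorem IV.2). For the PR class and zero–one loss, it obeys the regret bound of [3] up to an additive constant depending on the expert and the sequence.

3. **Prediction and coding differ.** The upper benchmark is the exact loss rate of some predictor on all sequences if and only if the loss is unbounded (Corollary V.2).

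Thus every PR-superpredictor achieves upper error rate at most $1/3$ on a computable sequence with PR benchmark $1/2$, and the constant $1/3$ is best possible.

Two classical devices enter the proofs. Balancing the outcomes within finitely many contexts goes back to Ville's construction of collectives [8]. Competing requirements are scheduled by the finite-injury priority method of Friedberg and Muchnik; see [9].

Section II fixes the setting. Sections III and IV prove the two halves of the law, and Section V specializes it. The Appendix contains a routine aggregation argument.

## II. Losses, Reference Classes, and Benchmarks

### A. Predictors and losses

A *predictor*, or *forecaster*, is a map $Q:2^{<\omega}\to[0,1]$ giving the probability assigned to the next bit being $1$. Its cumulative loss on $X\in2^\omega$ is

$$
L_n(Q,X):=\sum_{t<n}\lambda\bigl(|Q(X_0^{t-1})-X_t|\bigr).
$$

We omit $X$ when it is fixed.

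Throughout, $\lambda:[0,1]\to[0,\infty]$ is continuous, convex, and strictly increasing, with $\lambda(0)=0$. It is finite and computable on $[0,1)$, and computable on $[0,1]$ if $\lambda(1)<\infty$. Examples are the expected zero–one loss $\lambda(z)=z$, the square loss $z^2$, and the logarithmic loss $-\log_2(1-z)$. Put

$$
h:=\lambda(\tfrac12),\qquad M:=\lambda(1),\qquad
h_j:=\lambda\bigl(\tfrac12-\tfrac1{2j}\bigr),\qquad
M_j:=\lambda\bigl(1-\tfrac1{2j}\bigr)\quad(j\ge1).
$$

Then $h_j\uparrow h$ and $M_j\uparrow M$. Convexity and monotonicity give

$$
\lambda(1-q)+\lambda(q')\ge2h_j\qquad\text{whenever }|q-q'|\le1/j.\tag{1}
$$

### B. Reference classes

**Definition II.1 (Admissible classes).** Take finitely many rational-valued forecasters and an integer $W\ge1$. A forecaster is obtained from them by *finite-state control* if it is computed by a finite automaton of the following kind. In each round, the automaton reads $\lfloor Wq\rfloor$ for each of their forecasts $q$, outputs a rational forecast, and then reads the outcome.

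A nonempty countable class $\mathcal C$ of rational-valued forecasters is *admissible* if it is closed under finite-state control. It is *effective* if it has an enumeration whose rational values are uniformly computable.

The class $\mathcal Q_{\rm PR}^{\rm rat}$ of rational PR forecasters is admissible and effective. So is the class of finite-state forecasters with rational outputs, by the product construction for automata. Every admissible class contains the latter.

Fix an admissible class $\mathcal C=\{R_0,R_1,\dots\}$, effectively enumerated if it is effective. The *$j$-context* of round $t$ is the vector

$$
\bigl(\lfloor jR_e(X_0^{t-1})\rfloor\bigr)_{e\le j}.
$$

It takes at most $\Gamma_j:=(j+1)^{j+1}$ values. By (1), two rounds with the same $j$-context and different outcomes together cost each of $R_0,\dots,R_j$ at least $2h_j$.

### C. Benchmarks

Write $\overline L(Q,X)$ and $\underline L(Q,X)$ for the limit superior and limit inferior of $L_n(Q,X)/n$. The upper and lower benchmarks are

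$$
\overline\rho(X):=\inf_{R\in\mathcal C}\overline L(R,X),\qquad
\underline\rho(X):=\inf_{R\in\mathcal C}\underline L(R,X).
$$

Since $\mathcal C$ contains the constant $1/2$, we have $0\le\underline\rho\le\overline\rho\le h$.

**Definition II.2.** A predictor $Q$ is *universal* if $\overline L(Q,X)\le\overline\rho(X)$ for all $X$. It is a *superpredictor* if $L_n(Q,X)\le L_n(R,X)+o(n)$ for each $R\in\mathcal C$ and each $X$.

Every superpredictor is universal. Neither notion requires computability. The PR-superpredictors of [3, Def. IV.1] are exactly the computable superpredictors for $\mathcal Q_{\rm PR}^{\rm rat}$ under zero–one loss.

Let $A_j(n):=\min_{e\le j}L_n(R_e,X)$. The following consequences of exponential weighting are proved in the Appendix.

**Lemma II.3 (Aggregation).**

(i) For every $X$, we have $\overline\rho(X)=\inf_j\limsup_n A_j(n)/n$.

(ii) If $\mathcal C$ is effective, there is a *restartable master*. This is a computable rule $H$ with finite losses, together with nondecreasing functions $B_e(t)=o(t)$, having the following property. If $H$ is started after any prefix, its loss in the next $t$ rounds exceeds that of $R_e$ in those rounds by at most $B_e(t)$, whatever the outcomes.

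Inequalities between computable reals are undecidable in general. A *test* of $u\ge v$ will mean a fixed terminating computation that accepts if $u\ge v$ and rejects if $u<v-1$. Infinite expert losses can be recognized exactly, because the experts are rational-valued.

## III. The Advantage Forced by Universality

The idea is to raise the benchmark to $r$ using outcomes that a high-index expert predicts perfectly. We raise it above $s$ only while the master's own loss is small. Suppose the rise stops at time $N$ and zeros follow. At a later time $n$, the master's loss is then at most about $M(n-N)$, because losses are bounded. It is also at most about $rN$, because regret is sublinear. These two bounds cross at the rate $r/(1+r/M)$.

**Theorem III.1 (Forced advantage).** Let $\mathcal C$ be admissible, let $M<\infty$, and let $0\le s\le r\le h$.

(i) For every superpredictor $Q$ there is a sequence $X$ with

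$$
\underline\rho(X)=s,\qquad\overline\rho(X)=r,\qquad\overline L(Q,X)\le\Phi(s,r).
$$

(ii) If $r<h$, then for every universal predictor $Q$ and every rational $\gamma>0$, the same holds with $\Phi(s,r)+\gamma$ in place of $\Phi(s,r)$.

In both cases $X$ also satisfies $\underline L(Q,X)=0$, and under zero–one loss the constant predictor $0$ has upper rate $r$ on $X$. If $\mathcal C$ is effective and $Q,s,r$ are computable, then $X$ can be chosen computable.

*Proof.* For $r=0$, take the all-zero sequence. Assume $r>0$, and put $\gamma=0$ in case (i).

*The stage experts.* For $k\ge1$, define a deterministic forecaster $D_k$ as follows. It stores a mode, *easy* or *hard*, and one bit for each $k$-context. Its initial state is arbitrary but fixed.

- In easy mode it predicts $0$. In hard mode it predicts the bit stored for the current context.
- After a correct prediction in hard mode, it flips that stored bit.
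- After an incorrect prediction, it changes mode.

This is finite-state control, so $D_k\in\mathcal C$.

*Construction of $X$.* Divide time into the blocks $[i^2,(i+1)^2)$. There are $O(\sqrt n)$ blocks up to time $n$, each of length $O(\sqrt n)$. Each block is declared easy, hard, or, in case (ii) only, a *penalty block*. Define

$$
G_n:=h\cdot\#\{t<n:\ t\text{ lies in a block that is not easy}\}.
$$

The construction passes through stages $k=1,2,\dots$, each consisting of a rising phase followed by a falling phase. It begins in the rising phase of stage $1$. At the start $n$ of each block, do the following.

1. This step applies only in case (ii), and uses a flag that is initially down. Raise the flag if $L_n(Q)\ge G_n+\gamma n$. Then lower it if $G_n\ge rn$. If it is now up, declare a penalty block and skip steps 2 and 3.

2. If the phase is rising and $G_n\ge(r-1/k)n$, pass to the falling phase. If instead the phase is falling and
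$$
G_n\le(s+1/k)n,\qquad L_n(Q)\le n/k,\qquad n\ge(k+1)\sum_{i\le k+1}\Gamma_i,
$$
pass to the rising phase of stage $k+1$.

3. With $k$ now denoting the current stage, declare the block hard if
   - (a) $G_n<sn$, or
   - (b) the phase is rising, $G_n<rn$, and $L_n(Q)\le n/k$.

   Otherwise declare it easy.

In a penalty block, each outcome is a bit to which $Q$ assigns probability at most $1/2$. Thus $Q$ loses at least $h$ per round there.

In an easy or hard block of stage $k$, the outcomes equal the predictions of $D_k$, with one exception. If the mode of $D_k$ at the start of the block differs from the type of the block, the first outcome contradicts $D_k$. This error puts $D_k$ into the required mode.

A block that is not easy starts only when $G_n<rn$. An easy block starts only when $G_n\ge sn$, and $G_n-sn$ does not decrease in the other blocks. Hence

$$
sn-O(\sqrt n)\le G_n\le rn+O(\sqrt n).\tag{2}
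$$

*An upper bound on the benchmarks.* Let $Z_w\in\mathcal C$ forecast $0$ when the last $w$ outcomes were zeros, and $1/2$ otherwise. It forecasts $1/2$ at most $w+1$ times in each easy block. A forecast of $0$ incurs loss only when a $1$ follows $w$ zeros, which happens at most $n/w$ times before time $n$. Therefore, for fixed $w$,

$$
L_n(Z_w)\le G_n+Mn/w+O(\sqrt n).\tag{3}
$$

By (2), this gives $\overline\rho(X)\le r$.

*A first bound on the master.* We claim that

$$
L_n(Q)\le G_n+\gamma n+o(n).\tag{4}
$$

In case (i), this follows from (3) and the superprediction property, since $w$ is arbitrary.

In case (ii), suppose that $L_n(Q)\ge G_n+\gamma n$ at a block start $n$. Let $n'\ge n$ be the time at which the flag is next lowered. It exists because $r<h$. All rounds in $[n,n')$ lie in penalty blocks, so $L(Q)-G$ does not decrease on this interval. Hence

$$
L_{n'}(Q)\ge G_{n'}+\gamma n\ge rn'+\gamma n.
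$$

Moreover, $h(n'-n)\le G_{n'}\le rn'+O(\sqrt{n'})$, so $n\ge(1-r/h)n'-O(\sqrt{n'})$. Infinitely many such $n$ would give

$$
\overline L(Q,X)\ge r+\gamma(1-r/h)>\overline\rho(X),
$$

contrary to universality. This proves (4). It also shows that there are only finitely many penalty blocks.

*Every stage ends.* Suppose that stage $k$ lasts forever. Then $D_k$ eventually errs at most once per block, so $\overline\rho(X)=0$. Universality gives $L_n(Q)=o(n)$.

If the rising phase lasts forever, all late blocks are hard by (b). Then $G_n/n\to h\ge r$, and step 2 ends the phase. If the falling phase lasts forever, late blocks are hard only by (a). Then $\limsup G_n/n\le s$, and step 2 again ends the phase. Both cases are contradictory.

The conditions in step 2, together with (2), now yield

$$
\liminf_n\frac{G_n}n=s,\qquad\limsup_n\frac{G_n}n=r,\qquad\underline L(Q,X)=0.\tag{5}
$$

*A lower bound on the benchmarks.* Fix $e$, and consider a stage $k\ge e$ that begins after the last penalty block. Take the rounds of its hard blocks, omitting those that change the mode. Within each $k$-context, their outcomes alternate. Pair consecutive visits to each context. Every pair costs $R_e$ at least $2h_k$, and at any time at most $\Gamma_k$ of these rounds are unpaired.

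If time $n$ lies in stage $k\ge2$, step 2 ensures that $\sum_{i\le k}\Gamma_i\le n/k$. There are $O(\sqrt n)$ mode changes, and $h_k\to h$. Consequently,

$$
L_n(R_e)\ge G_n-o(n).
$$

With (3) and (5), this proves $\underline\rho(X)=s$ and $\overline\rho(X)=r$. The same pairing shows that, under zero–one loss, the constant predictor $0$ has loss $G_n+o(n)$.

*The upper rate of the master.* For large $n$, let $N<n$ be the start of the last block that is not easy. Since $r>0$, we have $N\to\infty$, so this block is hard for all large $n$. Also $G_n\le G_N+O(\sqrt n)$.

If the block is hard by (a), then (4) gives $L_n(Q)\le sn+\gamma n+o(n)$.

If it is hard by (b), then $G_N<rN$ and $L_N(Q)\le N/k=o(n)$, where $k$ is its stage. Therefore

$$
L_n(Q)\le rN+\gamma n+o(n),\qquad L_n(Q)\le M(n-N)+o(n).
$$

Average these inequalities with weights $M/(M+r)$ and $r/(M+r)$. The terms in $N$ cancel, leaving

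$$
L_n(Q)\le\frac{rM}{M+r}\,n+\gamma n+o(n).
$$

Thus $\overline L(Q,X)\le\Phi(s,r)+\gamma$.

*Computability.* Replace the comparisons in steps 1–3 by tests. This changes the inequalities they certify by $O(1)$, which affects none of the estimates. In penalty round $t$, choose the outcome using an approximation of $Q$ fine enough to ensure a loss of at least $h-2^{-t}$. The total effect is again $O(1)$. ∎

**Remark III.2 (The endpoint in part (ii)).** The condition $r<h$ cannot be dropped. For an effective class, run $H$ with the following interruptions. For $j=1,2,\dots$ in turn, wait for a later time $N>j$ with $A_j(N)\ge(h-1/j)N$, forecast $1/2$ until time $N^2$, and restart $H$.

If $\overline\rho(X)<h$, there are finitely many interruptions, so the upper rate is at most $\overline\rho(X)$. If $\overline\rho(X)=h$, there are infinitely many by Lemma II.3(i), so the upper rate is at least $h$. It is also at most $h$, because there are $o(n)$ restarts and $H$ has sublinear regret against the constant $1/2$. This predictor is therefore universal, and has upper rate $h$ whenever $\overline\rho(X)=h$.

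## IV. A Superpredictor with the Least Possible Advantage

To match Theorem III.1, a master must occasionally give up its lead over the reference class. It must do so without knowing the outcomes and without falling behind any fixed expert. We first describe how to lose quickly, and then when to do it.

### A. The contrarian rule

The *contrarian rule of level $j$* keeps a counter for each $j$-context, initially zero. The counter records the number of ones minus the number of zeros observed in that context. If the current context has counter $d$, the rule forecasts

$$
q=\frac12-\frac{\max\{-(j-1),\min\{d,j-1\}\}}{2j}.
$$

It thus favors the outcome that has been less frequent in this context. Its one-round loss is at most $M_j$.

**Lemma IV.1.** Run the contrarian rule of level $j$ for $t$ rounds, starting after any prefix. There is a decomposition $t=m+u$, with $m,u\ge0$, such that during these rounds:

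- each of $R_0,\dots,R_j$ loses at least $h_jm$;
- the rule loses at least $h_jm+M_j(u-j\Gamma_j)$.

*Proof.* Each counter performs a nearest-neighbor walk on $\mathbb Z$, starting at $0$. For each counter and each edge, match as many upward crossings as possible with downward crossings. Let $m$ be the total number of matched rounds and $u$ the number of unmatched rounds.

The two rounds of a matched pair have the same context and different outcomes. The rule's forecasts in these rounds differ by at most $1/(2j)$. By (1), the pair costs the rule, and each of the experts, at least $2h_j$.

The unmatched steps of a counter cross each edge between $0$ and its final position once, in the direction away from $0$. Such a step costs the rule $M_j$ if it starts at distance at least $j-1$ from $0$. This excludes fewer than $j$ steps per context. ∎

### B. Construction of the master

Let $\mathcal C$ be effective, and fix a restartable master $H$ with bounds $B_e$. Effectively list pairs of rationals $(x_j,\theta_j)_{j\ge1}$ with $0\le x_j<\theta_j$, so that each such pair occurs infinitely often. Compute integers

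$$
n_j\ge j\bigl(M_j(j\Gamma_j+1)+2\bigr).\tag{6}
$$

The predictor $Q^\circ$ interrupts $H$ by *episodes*. Each episode has an index $j$ and runs a fresh copy of the contrarian rule of level $j$. At most one episode runs at a time. Indices may be *retired*; initially none is. Before round $n$, the predictor takes three steps.

1. **Start.** Call $j$ *eligible* if it is not retired, $n\ge n_j$, and the tests of
$$
A_j(n)\ge\theta_jn,\qquad L_n(Q^\circ)\ge x_jn\tag{7}
$$
both accept. Take the least eligible $j$, if there is one. Unless an episode of index at most $j$ is running, cancel any running episode and start one of index $j$.

2. **Stop.** Suppose that an episode of index $j$, started at time $N$, is running. End it and retire $j$ if $n\ge N^2$, or if the test of
$$
L_n(Q^\circ)+M_j\ge A_j(n)\tag{8}
$$
accepts.

3. **Forecast.** If an episode is still running, use its contrarian forecast. Otherwise use $H$, started immediately after the most recent contrarian round, or at time $0$ if there has been none.

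Since $n_j\ge j$, only finitely many indices are examined in each round. Hence $Q^\circ$ is total computable.

**Theorem IV.2 (Least advantage).** Let $\mathcal C$ be admissible and effective, and let $M\le\infty$. For every $e$ and $X$ there is a finite constant $c(e,X)$ such that

$$
L_n(Q^\circ,X)\le L_n(R_e,X)+B_e(n)+c(e,X)\qquad\text{for all }n.\tag{9}
$$

In particular, $Q^\circ$ is a superpredictor. Moreover, for every $X$,

$$
\Phi\bigl(\underline\rho(X),\overline\rho(X)\bigr)\le\overline L(Q^\circ,X)\le\overline\rho(X).\tag{10}
$$

*Proof.* Fix $X$.

*Scheduling.* Every episode is finite. It ends either in retirement or in cancellation by a smaller index. By induction on $j$, each index therefore has finitely many episodes.

Suppose that the inequalities (7) hold for an index $j$ at infinitely many times. Once all episodes of smaller index are over, no smaller index is ever eligible, since the least such index would start another episode. At the next time $n\ge n_j$ satisfying (7), either $j$ is already retired, or an episode of index $j$ is running after step 1. This episode cannot be cancelled. Thus $j$ is eventually retired.

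*Regret.* If round $t$ is a contrarian round of index $j$, the test (8) has rejected. Hence

$$
L_{t+1}(Q^\circ)\le L_t(Q^\circ)+M_j<A_j(t)\le L_{t+1}(R_e)\qquad(e\le j).\tag{11}
$$

Fix $e$. Let $t_e$ be a time after all episodes of index less than $e$, and put $c(e,X):=L_{t_e}(Q^\circ)$.

Given $n$, let $T\le n$ be the time just after the last contrarian round before $n$, with $T=0$ if there is none. If that round has index at least $e$, then (11) applies. Otherwise $T\le t_e$. In either case,

$$
L_T(Q^\circ)\le L_T(R_e)+c(e,X).
$$

On $[T,n)$ the predictor follows $H$ started at $T$. This proves (9), and hence the upper bound in (10).

*The loss at retirement.* Fix rationals $0\le x<\theta<h$, and suppose that every index $j$ with $(x_j,\theta_j)=(x,\theta)$ is eventually retired. We claim that

$$
\overline L(Q^\circ,X)\ge\frac{\theta}{1+(\theta-x)/M}.\tag{12}
$$

Take such an index $j$, large enough that $h_j\ge\theta$. Let its last episode start at time $N\ge n_j$ and end at time $n$. Write $n-N=m+u$ as in Lemma IV.1, and put $v:=N+m$, so that $n=v+u$. The lemma and the tests (7) at time $N$ give

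$$
A_j(n)\ge\theta v-1,\qquad
L_n(Q^\circ)\ge xN+h_jm+M_ju-n/j,\tag{13}
$$

where (6) was used to absorb the constants.

If the episode ends because $n\ge N^2$, then (13) and $M_j\ge h_j\ge\theta$ give

$$
\frac{L_n(Q^\circ)}n\ge\theta\Bigl(1-\frac1N\Bigr)-\frac1j.\tag{14}
$$

Otherwise the test (8) accepts, so $L_n(Q^\circ)\ge A_j(n)-M_j-1$. Combining this with (6) and (13), we obtain

$$
L_n(Q^\circ)+n/j\ge\theta v,\qquad L_n(Q^\circ)+n/j\ge xv+M_ju.
$$

Multiply the first inequality by $(1-x/M_j)/\theta$ and the second by $1/M_j$. The right-hand sides then sum to $v+u=n$. Hence

$$
\frac{L_n(Q^\circ)}n\ge\frac{\theta}{1+(\theta-x)/M_j}-\frac1j.\tag{15}
$$

Infinitely many indices carry the pair $(x,\theta)$, and $n\ge N\ge j$. Letting $j\to\infty$ in (14) and (15) proves (12).

*The bound in terms of $\overline\rho$.* Put $y:=\overline L(Q^\circ,X)$ and $r:=\overline\rho(X)$. We may assume $r>0$.

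Take $x=0$ and a rational $\theta\in(0,r)$. By Lemma II.3(i), every index carrying this pair satisfies (7) infinitely often, and is therefore retired. Applying (12) and letting $\theta\uparrow r$ gives

$$
y\ge\frac r{1+r/M}>0.
$$

*The bound in terms of $\underline\rho$.* Suppose that $y<\underline\rho(X)$, and choose rationals with

$$
0\le x<y<\theta<\underline\rho(X).
$$

For each fixed $j$, we have $A_j(n)\ge\theta n$ for all large $n$. We also have $L_n(Q^\circ)\ge xn$ infinitely often. Every index carrying $(x,\theta)$ is thus retired.

Letting $x\uparrow y$ in (12) yields $y(\theta-y)/M\ge\theta-y$. This is impossible, since $y<\theta<M$. Hence $y\ge\underline\rho(X)$, which completes the proof of (10). ∎

## V. Consequences

### A. The exact value

The two theorems together determine the forced advantage.

**Corollary V.1.** Let $\mathcal C$ be admissible and effective, let $M<\infty$, and let $0\le s\le r\le h$. Then

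$$
\sup_{Q}\ \inf_{X:\ \underline\rho(X)=s,\ \overline\rho(X)=r}\overline L(Q,X)=\Phi(s,r),
$$

where $Q$ ranges over superpredictors. The computable predictor $Q^\circ$ attains the supremum for all $(s,r)$ at once. If $r<h$, the value is unchanged when $Q$ ranges over all universal predictors.

For bounded losses, $\Phi(s,r)<r$ if and only if $s<r$. A strict advantage is therefore forced exactly for those pairs in which the lower and upper benchmarks differ.

**Corollary V.2 (Exact attainment).** Let $\mathcal C$ be admissible and effective. A predictor satisfying $\overline L(Q,X)=\overline\rho(X)$ for every $X$ exists if and only if $M=\infty$. In that case it can be chosen to be a computable superpredictor.

*Proof.* Such a predictor is universal. If $M<\infty$, Theorem III.1(ii), with $s=0$, $r=h/2$, and small $\gamma$, gives a sequence on which equality fails. If $M=\infty$, then $\Phi(s,r)=r$, and (10) gives equality for $Q^\circ$. ∎

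### B. Primitive-recursive prediction

Take $\mathcal C=\mathcal Q_{\rm PR}^{\rm rat}$ with zero–one loss. The benchmark $e_{\rm PR}(X)$ of [3] is the infimum of $\overline L(P,X)$ over deterministic PR predictors, so $e_{\rm PR}\ge\overline\rho$. On the sequences of Theorem III.1 the two benchmarks agree, since the constant predictor $0$ attains $r$.

By [3, Thm. IV.3], Leshem's mixture has regret at most

$$
B_e(t)=\frac{e(e+1)}2+\sqrt t\left[\log\bigl((e+1)(e+2)\bigr)+\frac{2+\sqrt2}8\right]\tag{16}
$$

against expert $e$ of an effective enumeration, where $\log$ is the natural logarithm. For $t\le e(e+1)/2$ this bound is trivial. For any prefix $\sigma$, the maps $\tau\mapsto R_e(\sigma\tau)$ again enumerate $\mathcal Q_{\rm PR}^{\rm rat}$, effectively and uniformly in $\sigma$. That mixture is therefore a restartable master with bounds (16), and our theorems give the following.

**Corollary V.3.** Under zero–one loss:

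(i) For every PR-superpredictor $Q$ there is a computable $X$ with $e_{\rm PR}(X)=\overline\rho(X)=1/2$ and $\overline L(Q,X)\le1/3$.

(ii) There is a PR-superpredictor $Q^\circ$ whose regret is bounded by (16) plus a constant $c(e,X)$, and which satisfies $\overline L(Q^\circ,X)\ge1/3$ whenever $\overline\rho(X)=1/2$.

(iii) The same $Q^\circ$ satisfies $\overline L(Q^\circ,X)=1/2$ whenever $L_n(R,X)/n\to1/2$ for every $R\in\mathcal Q_{\rm PR}^{\rm rat}$.

The Bayes-optimality theorems of [3, Secs. V–VI] use only two properties of the master: computability, and $O(\sqrt n)$ regret against a fixed expert on a fixed sequence. They therefore hold for $Q^\circ$, as does the Grzegorczyk separation [3, Thm. VII.2]. By part (iii), the separation from the full PR class [3, Thm. VII.5] fails for $Q^\circ$. Parts (i) and (ii) give the sharp form of it that holds for every superpredictor.

### C. Finite-state prediction and compression

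Let $\pi(X)$ be the finite-state predictability of [2], and let $\rho_{\rm ZL}(X)$ be the finite-state compressibility of [1].

**Corollary V.4.**

(i) Under zero–one loss, suppose that $\overline L(Q,X)\le\pi(X)$ for all $X$. Then for every $r\in(0,1/2)$ and $\gamma>0$ there is an $X$ with $\pi(X)=r$ and
$$
\overline L(Q,X)\le\frac r{1+r}+\gamma.
$$
The value $r/(1+r)$ is best possible. In particular, no predictor has upper error rate $\pi(X)$ on every $X$.

(ii) There is a computable probability measure $\mu$ on $2^\omega$ such that
$$
\limsup_{n\to\infty}\frac{-\log_2\mu([X_0^{n-1}])}{n}=\rho_{\rm ZL}(X)\qquad\text{for every }X.
$$

*Proof.* Let $\mathcal C$ be the rational finite-state class, and consider

$$
\lim_{S\to\infty}\limsup_{n\to\infty}\frac1n\inf_R L_n(R,X),\tag{17}
$$

where $R$ ranges over $S$-state forecasters with real outputs.

Under zero–one loss, the loss is affine in the output at each state. Deterministic outputs therefore attain the infimum, and (17) is $\pi(X)$ by definition. Under logarithmic loss, (17) equals $\rho_{\rm ZL}(X)$; see [10] and [11, Thm. III.21].

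For fixed $S$, the clipping and rounding in the Appendix replace these forecasters by finitely many members of $\mathcal C$, at arbitrarily small cost per round. Conversely, any finitely many members of $\mathcal C$ have a common bound on their number of states. By Lemma II.3(i), the quantity (17) therefore equals $\overline\rho(X)$.

Part (i) now follows from Corollary V.1. Part (ii) follows from Corollary V.2, with $\mu$ defined by the product of the forecasts of $Q^\circ$. ∎

## VI. Scope and Further Directions

The predictor $Q^\circ$ makes errors deliberately. Its purpose is to show what can and cannot be deduced from universality, and it is not a proposal for a better algorithm.

The constant in (9) depends on the sequence, as [3, Def. IV.1] permits. Theorem III.1 applies also to masters whose regret bounds are uniform over sequences, but we make no claim of sharpness within that smaller family.

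The law concerns upper loss rates. For bounded losses, Theorem III.1 shows that the lower rate of a superpredictor can be driven to zero for every feasible pair of benchmarks.

Our pairing arguments use the binary alphabet and the symmetry of the loss. The corresponding law for larger alphabets and asymmetric losses remains to be determined.

## VII. Conclusions

For the classes and losses considered here, a universal predictor under a bounded loss must strictly outperform its reference class on some sequences. The least advantage of a superpredictor is given by $\Phi(s,r)=\max\{s,r/(1+r/M)\}$, and one computable master attains it for all benchmarks simultaneously. For primitive-recursive prediction under zero–one loss, the separation shared by all superpredictors at benchmark $1/2$ is exactly $1/3$ against $1/2$. Under logarithmic loss, the upper benchmark can be met with equality on every sequence.

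## Appendix: Proof of Lemma II.3

We use the following standard bound [12, Thm. 2.2]. For a convex loss with values in $[0,K]$, the exponentially weighted average of $j+1$ experts, tuned to a horizon $b$, has regret at most $K\sqrt{(b/2)\log(j+1)}$ at that horizon.

Fix $j\ge1$, and choose a rational $\delta\in(0,1/2)$ with $\lambda(\delta)<1/(4j)$. Clipping a forecast to $I=[\delta,1-\delta]$ increases its loss by at most $\lambda(\delta)$. On $I$, the loss is uniformly continuous and bounded by $K_j:=\lambda(1-\delta)$. Choose $W$ so that moving a forecast within $I$ by at most $1/W$ changes its loss by at most $1/(4j)$.

For $e\le j$, replace $R_e$ by $\lfloor WR_e\rfloor/W$ clipped to $I$. This costs at most $1/(2j)$ per round. Choose $b_j$ with

$$
K_j\sqrt{(b_j/2)\log(j+1)}\le\frac{b_j}{4j}.
$$

Run exponential weighting on the modified experts, restarting every $b_j$ rounds. Replace each output by a rational in $I$ within distance $1/W$, and call the resulting forecaster $F_j$.

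On each complete block of $b_j$ rounds, the loss of $F_j$ exceeds that of each $R_e$, $e\le j$, by at most $b_j/j$. An incomplete block costs at most $K_jb_j$. The forecast depends only on the rounded advice and the outcomes in the current block. Thus $F_j$ is obtained by finite-state control and belongs to $\mathcal C$.

For (i), it follows that

$$
\overline\rho(X)\le\overline L(F_j,X)\le\limsup_n\frac{A_j(n)}n+\frac1j.
$$

Since $A_j$ is nonincreasing in $j$, letting $j\to\infty$ gives one inequality. The other follows from $A_j(n)\le L_n(R_j)$.

For (ii), all the parameters above can be computed from $j$. From its starting time, let $H$ run the rule $F_j$ for $m_j$ complete blocks, for $j=1,2,\dots$ in turn. Here $m_j\ge1$ is a computable integer with $m_j\ge jK_{j+1}b_{j+1}$.

Consider the regret against $R_e$ after $t$ rounds. The epochs $j<e$ contribute a bounded amount. Complete blocks in an epoch $j\ge e$ contribute at most $1/j$ per round. A final incomplete block in epoch $j+1$ contributes at most $K_{j+1}b_{j+1}\le t/j$. The total is $o(t)$, with a bound independent of the prefix and the outcomes. The running maximum of this bound serves as $B_e$. ∎
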